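# Asymptotically Optimal Sampling-based Kinodynamic Planning through Contact for Tame Simulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse planners such as `SST` find near-optimal trajectories by forward propagation alone, but their guarantees rely on continuous dynamics. Li, Littlefield and Bekris asked whether such guarantees extend to physics engines with impacts and stick-slip friction. This paper answers the question for *tame* simulators: one-step maps that are definable in an o-minimal structure and evaluated in exact arithmetic. They may be discontinuous and arbitrarily stiff, and `SST` itself can fail on them.

Suppose the simulator is an unknown member of a given tame family, with $d$ state and $l$ control dimensions. Obstacles, goal and nonnegative step costs are arbitrary. Consider any plan of at most $H$ steps that tolerates control errors of size $r$. A tree with $O(r^{-d})$ nodes, built with $O(r^{-(d+l)})$ propagations, returns a solution that costs no more than the sum of that plan's worst-case step costs. The exponent $d+l$ is optimal for $H>d$. The constants depend on the family and on $H$, and exponential growth in $H$ is unavoidable in general.

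One anytime planner, given no model, is consequently asymptotically optimal among robust plans for every semialgebraic simulator. A simpler planner is asymptotically optimal in the same sense for every tame simulator, without a uniform rate, if the exact rank of the rollout Jacobian is available.

## 1 Introduction

**Planning with a Simulator:** For many robots, the only usable model is a program that maps a state and a control to the next state. Li et al. (2016) showed that this access can suffice for optimal planning. Their `STABLE_SPARSE_RRT` (`SST`) keeps only the cheapest node in each small neighborhood of the state space. Such pruning separates a tree planner from enumeration, which examines about $r^{-lH}$ control sequences at resolution $r$.

**The Difficulty with Contact:** Pruning is justified when nearby states have similar futures. Contact removes this justification. A finger that touches a handle and one that almost touches it can be arbitrarily close, although only the first can pull. The useful states may also lie on a lower-dimensional stratum, surrounded by cheaper states that are useless. Li et al. ran `SST` on a physics engine and noted that their analysis does not cover it. They closed by asking for general planners with optimality guarantees under jump discontinuities and on stratified state spaces.

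**Summary of Contribution:** This work replaces continuity with another property of an idealized physics engine: one step is a computation of bounded length. Such a map is tame in the sense of o-minimal geometry. The benchmark is the best plan that tolerates small errors in its controls, and no tolerance to errors in the state is required. All results assume exact arithmetic.

a) `SST` is not probabilistically complete on a two-dimensional contact problem, for any fixed choice of its radii (Proposition 6).

b) The main result is that every tame simulator has a distance under which pruning is both safe and sparse. Given a tame family that contains the simulator, a planner can learn a suitable distance while it runs. The resulting `PLAN_SWEEP` uses $O(r^{-d})$ nodes and $O(r^{-(d+l)})$ propagations, with constants that depend only on the family and the horizon (Theorem 11).

c) The exponent $d+l$ cannot be lowered when $H>d$, and for some families the constant must be exponential in $H$ (Theorem 12).

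d) The anytime `PLAN_SWEEP*` approaches the robust optimum on every semialgebraic simulator. It is given no model, contact modes, horizon or radius (Theorem 13).

e) If the rank of the rollout Jacobian is available, a layered tree can keep the usual norm, provided that only nodes of equal rank compete. The resulting `RANK_SWEEP` approaches the robust optimum on every tame simulator (Theorem 15).

| | `SST` | `RANK_SWEEP` | `PLAN_SWEEP` |
|---|---|---|---|
| Dynamics | Lipschitz, Chow's condition | Tame | Member of a tame family |
| Robustness of the reference | In the state | In the controls | In the controls |
| Nodes compete if | Close in norm | Same depth and rank, close in norm | Same depth, reached by nearly the same plans |
| Sufficient radius | Set by the clearance | Depends on the instance | Proportional to $r$, uniformly over the family |

*Table 1: Assumptions and pruning rules.*

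**Paper Overview:** Section 2 reviews related work and Section 3 defines the problem. Section 4 describes the algorithms and Section 5 analyzes them. Section 6 discusses limitations. The two longest proofs are in the appendices.

## 2 Background

**Optimality without Steering:** Searching forward while keeping one node per cell goes back to Donald et al. (1993) and Barraquand and Latombe (1993). Karaman and Frazzoli (2011) established asymptotic optimality with a steering function. Guarantees using only forward propagation followed for `SST`, for planning in state-cost space (Hauser and Zhou, 2016; Kleinbort et al., 2020) and for label correcting (Paden and Frazzoli, 2016). Moncton and Frew (2026) address a gap in the analysis of `SST` under its original assumptions. Deshpande and How (2026) give finite-sample bounds for a layered, pruned tree on differentially flat systems. The guarantees for these concrete planners rely on Lipschitz dynamics.

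**Planning with Contact:** Vega-Brown and Roy (2016) obtain asymptotic optimality under piecewise-analytic constraints, using explicit modes and local connections. `HySST` (Wang and Sanfelice, 2023) takes the flow and jump sets as input. Its analysis uses Lipschitz-type assumptions, and it obtains clearance by inflating the system. Kyaw and Kelly (2026) plan over contact strata and list optimality as open. In learning theory, Block et al. (2023) handle discontinuous piecewise-affine dynamics by assuming noise in the state. Exact algebraic planners (Schwartz and Sharir, 1983; Canny, 1988) need an explicit description of the obstacles.

**Closely Related Contributions:** The witness rule below is that of Li et al. (2016). Distances adapted to the dynamics have been used to guide exploration (Glassman and Tedrake, 2010; Pang et al., 2023). Grouping states by how they are reached resembles the backward kinematic inseparability of Misra et al. (2020), developed for stochastic systems with finitely many latent states. The learning rule is a version-space argument in the style of Littlestone (1988), with dimension as the measure of progress.

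Tame families under the Hausdorff distance were studied by Kocel-Cynk et al. (2014) and Walsberg (2015). The uniform estimate needed here is proved in Appendix A. Its proof uses barycentric spanners (Awerbuch and Kleinberg, 2008) and the decomposition theorem of Kurdyka and Parusiński (2006).

## 3 Problem Setup

The state space $\mathbb X$ is a subset of a Euclidean space and has dimension $d\ge1$. It need not be a manifold. The control space is $\mathbb U=[0,1]^l$ with $l\ge1$, and one of its coordinates may encode a duration. A *simulator* is a map $F:\mathbb X\times\mathbb U\to\mathbb X$.

A *query* consists of a start $x_0$, a goal set $\mathbb X_G$, a set of collision-free pairs $(x,u)$, and a step cost $c(x,u)\ge0$. A *propagation* at $(x,u)$ reveals $F(x,u)$, the step cost, whether the pair is collision-free, and whether $F(x,u)\in\mathbb X_G$.

Throughout, $\|\cdot\|$ is the maximum norm and a cube is a closed ball of this norm, unless called open. The associated Hausdorff distance is written $\operatorname{haus}$.

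**Definition 1** (Plan). A plan with $h\ge1$ steps is a sequence $\xi=(u_1,\dots,u_h)\in\mathbb U^h$. Its prefixes are written $\xi_{\le t}$. The rollout maps are $\Phi_0=x_0$ and
$$\Phi_t(\xi_{\le t})=F(\Phi_{t-1}(\xi_{\le t-1}),u_t).$$
Step $t$ costs $c_t(\xi)=c(\Phi_{t-1}(\xi_{\le t-1}),u_t)$, and the plan costs $\sum_t c_t(\xi)$. It is a *solution* if all its steps are collision-free and $\Phi_h(\xi)\in\mathbb X_G$.

**Definition 2** (Robust Optimum). A cube $B\subset\mathbb U^h$ is *robust* if all its elements are solutions. Its cost is
$$\bar c(B)=\sum_{t=1}^h\ \sup_{\xi\in B}c_t(\xi).$$
Let $c_{H,r}$ be the infimum of $\bar c(B)$ over robust cubes of radius $r$ with $h\le H$, or $\infty$ if there are none. Let $c^*=\inf_{H,\,r>0}c_{H,r}$. A planner is *asymptotically optimal* if its best cost $Y_n$ after $n$ propagations satisfies $\limsup_n Y_n\le c^*$ almost surely.

Note that $c_{H,r}$ is nondecreasing in $r$. If $F$ and $c$ are continuous, then $c^*$ is at most the cost of any solution with positive clearance from collisions and from the complement of the goal. The definition therefore extends the usual one.

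**Definition 3** (Tameness). Fix an o-minimal structure on the real field. This is a class of subsets of the spaces $\mathbb R^n$ that contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ must be finite unions of points and intervals. Its members are called *tame*. A map is tame if its graph is. A family of sets $A_p$ is tame if $\{(p,a):a\in A_p\}$ is, and likewise for families of maps.

A set described by a first-order formula in tame sets is again tame. The semialgebraic sets form one such structure. A larger one contains $\exp$, $\log$ and all analytic functions restricted to compact cubes (van den Dries et al., 1994).

Any program that performs a bounded number of these operations, arithmetic operations and comparisons is therefore tame. This includes time-stepping with impacts and Coulomb friction (Stewart and Trinkle, 1996), when contact forces are found by pivoting or by a bounded number of iterations.

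**Assumption 4.** The set $\mathbb X$ is tame, and $F$ belongs to a tame family $\mathcal F=\{F_\theta:\theta\in\Theta\}$ of simulators, where $\emptyset\ne\Theta\subset\mathbb R^v$.

The parameter $\theta$ is unknown. It may contain masses, friction coefficients, unbounded stiffnesses and contact geometry. The query need not be tame.

The analysis uses three known facts.

- **(T1) Basic properties** (van den Dries, 1998).
  - A tame set is a finite disjoint union of $C^1$ submanifolds called cells. A coordinate projection maps each cell bijectively onto an open set.
  - A tame subset of $\mathbb R^n$ has dimension below $n$ exactly when it has empty interior, and then it has measure zero. For nonempty tame $A$, $\dim(\overline A\setminus A)<\dim A$.
  - Tame maps do not raise dimension. If all fibers of a tame surjection $A\to A'$ have dimension $k$, then $\dim A=\dim A'+k$.
  - A tame map on an open set is $C^1$ off a lower-dimensional set. A tame function of one variable has finitely many monotone $C^1$ pieces.
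  - These decompositions can be chosen tamely in parameters, with a bounded number of pieces. In a tame family, dimension is a tame function of the parameter, finite members have bounded size, and a point can be chosen tamely from each nonempty member.
- **(T2) Covering** (Yomdin and Comte, 2004, Chapter 5). Consider a tame family of subsets of a fixed cube, each of dimension at most $k$. There is $C$ such that every member is covered by $C\epsilon^{-k}$ cubes of radius $\epsilon$, for all $0<\epsilon\le1$.
- **(T3) Quasi-convex decomposition** (Kurdyka and Parusiński, 2006). For a tame family $A_p$, there are a constant $M$ and a partition into finitely many tame families $A_p^i$ such that any $a,a'\in A_p^i$ are joined within $A_p^i$ by an arc of length at most $M\|a-a'\|$.

## 4 Algorithms

The planners below build a tree one layer at a time. A node stores its state, its parent, its last control and its cost from the root. Within a layer, nodes are pruned by the witness rule of `SST`, applied with a pseudometric $D$.

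```
Algorithm 1: INSERT(y, S, D, ρ)
1  if some witness s in S has D(y, s) < ρ then
2      choose one such s
3      if cost(y) < cost(s.rep) then s.rep ← y
4  else add y to S as a witness, with y.rep ← y
```

The layer $V_t$ consists of the final representatives. The triangle inequality gives the following property.

**(P)** For every node $y$ offered to layer $t$, some $y'\in V_t$ has $D(y,y')<2\rho$ and $\operatorname{cost}(y')\le\operatorname{cost}(y)$.

### 4.1 Change in the Distance Function

Suppose first that $F$ is known. Call two states close at depth $t$ if *every plan that reaches one can be changed slightly so that it reaches the other*. The corresponding distance is
$$\operatorname{haus}\big(\Phi_t^{-1}(y),\Phi_t^{-1}(y')\big).$$
If $y$ is reached from well inside a robust cube, then $y'$ is also reached from inside that cube, so the exchange is safe. The perturbed plan is used only in the proof and is never computed.

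When $F$ is unknown, the planner keeps a list $W$ of observed transitions $(x,u,y)$. Let $\Theta_W$ be the set of parameters consistent with them. For $\Theta_W\neq\emptyset$, define the *prediction list*
$$L_W(x,u)=\big\{y:\ \dim\{\theta\in\Theta_W:F_\theta(x,u)=y\}=\dim\Theta_W\big\}.$$
Lemma 7 bounds its size by a constant $b$. The list may contain several outcomes, such as sticking and slipping. The planner never needs to learn the boundary between them.

Let $G_{W,i}(x,u)$ be the $i$-th element of the list in lexicographic order, when it exists. For a word $\beta\in\{1,\dots,b\}^t$, let $\Phi_W^\beta$ be the partially defined rollout from $x_0$ that applies $G_{W,\beta_s}$ at step $s$.

**Definition 5** (Plan Distance). Let $P_W^\beta(y)=\{\xi\in\mathbb U^t:\Phi_W^\beta(\xi)=y\}$. Set
$$D_{W,t}(y,y')=\max_{\beta\in\{1,\dots,b\}^t}\operatorname{haus}\big(P_W^\beta(y),P_W^\beta(y')\big).$$
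Two empty sets have distance $0$, and an empty set has distance $1$ from a nonempty one.

### 4.2 `PLAN_SWEEP`

Let $\mathbb U_\rho$ be a grid of $\lceil 1/(2\rho)\rceil^l$ controls such that every control is within $\rho$ of a grid point. For $\rho\le1/2$, it has at most $\rho^{-l}$ points.

```
Algorithm 2: PLAN_SWEEP(family, x0, H, ρ)
1  W ← empty list
2  if Θ_W is empty then return failure
3  V_0 ← {x0}
4  for t = 1, ..., H do
5      S ← ∅
6      for each x in V_{t-1} and u in U_ρ do
7          propagate (x, u), obtaining y
8          if (x, u) is collision-free then
9              if y is not in L_W(x, u) then
10                 append (x, u, y) to W, discard the tree, go to line 2
11             INSERT(y, S, D_{W,t}, ρ)
12     V_t ← {s.rep : s in S}
13 return the path to the cheapest goal node in V_1, ..., V_H, if any
```

Every edge is an actual collision-free propagation, so a returned path is always a solution. The tests in lines 2, 9 and 11 are fixed first-order conditions and use no propagations. For semialgebraic families they are decided by quantifier elimination. For other structures they are treated as primitives.

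### 4.3 `PLAN_SWEEP*`

Take a countable list $\mathcal F_1,\mathcal F_2,\dots$ of tame families. For each pair $(j,H)$, a thread runs `PLAN_SWEEP` with family $\mathcal F_j$, horizon $H$ and radii $\rho=2^{-1},2^{-2},\dots$ in turn. Number the threads $k=1,2,\dots$. The $n$-th propagation goes to thread $k$ when $2^{k-1}$ is the largest power of two dividing $n$. The best solution found is kept.

If $\mathbb X$ is semialgebraic, one list covers *all* semialgebraic simulators. Enumerate the Boolean combinations of polynomial inequalities of given degrees, and treat their coefficients as parameters. In each case, let $\Theta$ consist of the coefficients for which the formula describes the graph of a simulator. Omit the cases where $\Theta$ is empty.

### 4.4 `RANK_SWEEP`

This variant uses no family. It requires the rank of the Jacobian $D\Phi_t$ at the plan along a node's own tree path, as an exact differentiable simulator would supply. This number is the node's *label*.

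`RANK_SWEEP`$(x_0,H,\rho,N)$ is Algorithm 2 with three changes:

- Lines 1, 2, 9 and 10 are removed.
- Each layer replaces $\mathbb U_\rho$ with a fresh set of $N$ independent uniform controls.
- The distance between two nodes is $\|y-y'\|$ if their labels agree, and $\infty$ otherwise.

## 5 Analysis

Section 5.1 shows that the pruning rule of `SST` must change. Sections 5.2 and 5.3 prove the main theorem, and Section 5.4 gives lower bounds. Sections 5.5 and 5.6 establish asymptotic optimality.

### 5.1 Euclidean Pruning Fails under Contact

Consider a gripper and a drawer. The state $(g,q)\in[0,1]^2$ records the gap to the handle and the opening of the drawer. With $a=4u-2$, let
$$F(g,q,u)=\begin{cases}(0,\ \min\{1,q-a\}) & \text{if } g=0 \text{ and } a<0,\\ (\min\{1,\max\{0,g-a\}\},\ q)&\text{otherwise.}\end{cases}$$
The start is $(1,0)$, the goal is $q\ge1/2$, and a step costs $1+|a|$. There are no obstacles. The plans with $a_1\in[1,2]$ and $a_2\in[-2,-1]$ form a robust cube.

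**Proposition 6.** *Run `SST` on this problem with any selection radius and any pruning radius $\delta_s>0$. Let it hold each uniformly sampled control for an independent random number of steps, equal to one with positive probability. Then with positive probability it never finds a solution.*

**Proof:** A constant control applied from $g>0$ never changes $q$. Hence all nodes and witnesses have $q=0$ until the state $(0,0)$ is stored. Every path to that state costs at least $2$.

If $\delta_s\ge1$, the root remains the only witness and rejects every new node. Otherwise, with positive probability the first iteration takes one step to $(\gamma,0)$, where $0<\gamma<\min\{\delta_s,1-\delta_s\}$. This state becomes a witness whose representative costs $2-\gamma$.

Every other witness with $q=0$ has $g>\gamma+\delta_s$. So $(\gamma,0)$ remains the witness nearest to $(0,0)$, and lies within $\delta_s$ of it. The cost of its representative never increases. The state $(0,0)$ is therefore always rejected. ∎

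### 5.2 Properties of the Plan Distance

Fix a tame family and a horizon $H$. The constants in the lemmas and the corollary below depend only on these two objects.

**Lemma 7.** *There is $b$ such that $|L_W(x,u)|\le b$ whenever $|W|\le v$ and $\Theta_W\ne\emptyset$. Algorithm 2 starts at most $v+1$ trees, each with $|W|\le v$.*

**Proof:** The parameter sets belonging to the elements of $L_W(x,u)$ are disjoint subsets of $\Theta_W$, each of dimension $\dim\Theta_W$. If the list were infinite, it would have positive dimension. By (T1), the union of these sets would then have dimension greater than $\dim\Theta_W$, which is impossible. The lists form finitely many tame families, one for each length of $W$, so their sizes are bounded.

Appending a transition with $y\notin L_W(x,u)$ lowers $\dim\Theta_W$ or makes $\Theta_W$ empty. The initial dimension is at most $v$. ∎

The plan distance compares subsets of a space of dimension $tl$, so it could conceivably separate about $\rho^{-tl}$ states. The next theorem, proved in Appendix A, rules this out.

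**Theorem 8.** *Let $Y_p$ be a tame family of sets, and let $A_{p,y}\subset[0,1]^m$, for $y\in Y_p$, be a tame family of nonempty sets. There are $K$, $R$ and a tame family of maps $\sigma_p:Y_p\to[-R,R]^K$ such that*
$$\operatorname{haus}(A_{p,y},A_{p,y'})\le\|\sigma_p(y)-\sigma_p(y')\|\qquad\text{for all }p\text{ and }y,y'\in Y_p.$$

**Corollary 9** (Sparsity). *Let $W$ be as in Lemma 7, let $t\le H$, and let $x_0$ be arbitrary. Then $D_{W,t}$ is a pseudometric. For $0<\rho\le1$, any set of states at pairwise distance at least $\rho$ has at most $C\rho^{-d}$ elements.*

**Proof:** Let $e_\beta$ be the standard basis vectors of $\mathbb R^{b^t}$. With $p=(W,x_0)$, put
$$A_{p,y}=\{0\}\cup\bigcup_\beta\big(\{e_\beta\}\times P_W^\beta(y)\big)\subset[0,1]^{b^t+tl}.$$
Points in different parts of this union are at distance exactly $1$. Hence $D_{W,t}(y,y')=\operatorname{haus}(A_{p,y},A_{p,y'})$, which is a pseudometric.

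Apply Theorem 8 with $Y_p=\mathbb X$. The sets $\sigma_p(\mathbb X)$ form a bounded tame family and have dimension at most $d$. By (T2), each is covered by $C\rho^{-d}$ cubes of radius $\rho/3$. Such a cube contains the image of at most one of the separated states. ∎

The *pattern* of a plan $\xi\in\mathbb U^h$ is the following word in $\{0,\dots,b\}^h$. Its $t$-th letter is $i$ if step $t$ of the true rollout of $\xi$ agrees with $G_{W,i}$. It is $0$ if the outcome of that step is not in the prediction list.

**Lemma 10.** *There is $\kappa\in(0,1]$ with the following property. For every simulator in the family, every $x_0$, every $W$ as in Lemma 7 and every $h\le H$, each cube of radius $r$ in $\mathbb U^h$ contains a cube of radius $\kappa r$ on which the pattern is constant.*

**Proof:** Let $m=hl$, and let $E$ be the union of the boundaries of the level sets of the pattern. Intersect $E$ with the given cube and rescale that cube to $[-1,1]^m$. As $\theta$, $x_0$, $W$ and the cube vary, the resulting sets form a tame family and have dimension at most $m-1$.

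Divide the cube into $J^m$ equal subcubes. By (T2), $E$ meets at most $CJ^{m-1}$ of them. For an integer $J>C$, some subcube misses $E$. Being connected, it lies in one level set. Take $\kappa=1/J$, with $J$ large enough for all $h\le H$ and all lengths of $W$. ∎

### 5.3 `PLAN_SWEEP` Analysis

**Theorem 11** (Main Theorem). *For every tame family and horizon $H$, there are $C,\kappa>0$ such that the following hold for every query and every $0<\rho\le1/2$.*

1. *`PLAN_SWEEP` stores at most $C\rho^{-d}$ nodes and makes at most $C\rho^{-(d+l)}$ propagations, whether or not the simulator belongs to the family.*
2. *Suppose the simulator belongs to the family. Let $B$ be any robust cube with at most $H$ steps and radius $r\ge(2H+1)\rho/\kappa$. Then `PLAN_SWEEP` returns a solution of cost at most $\bar c(B)$.*
3. *If the family is semialgebraic, a variant with the same guarantees uses $O(\rho^{-(d+l)}\log(1/\rho))$ exact arithmetic operations and comparisons besides its propagations.*

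*In particular, under Assumption 4 and if $c_{H,r}<\infty$, cost at most $c_{H,r}$ is attained with $O(r^{-d})$ nodes and $O(r^{-(d+l)})$ propagations.*

**Proof:** *Part 1.* The witnesses of a layer are pairwise at distance at least $\rho$. By Corollary 9, each layer has $O(\rho^{-d})$ nodes. Each node is propagated at most $\rho^{-l}$ times. There are $H$ layers and at most $v+1$ trees.

*Part 2.* The true parameter always lies in $\Theta_W$, so the algorithm completes a final tree. Fix the list $W$ used for that tree. Every collision-free transition propagated while building it has its outcome in the prediction list.

Let $B\subset\mathbb U^h$. By Lemma 10, it contains a cube $B'$ of radius $\kappa r\ge(2H+1)\rho$ with constant pattern $\beta$. Let $\zeta$ be the center of $B'$, and let $B'_t$ be its projection to the first $t$ controls. If $\beta_1,\dots,\beta_t$ are nonzero, the definition of the pattern gives
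$$\Phi_W^{\beta_{\le t}}=\Phi_t\quad\text{on }B'_t.\tag{1}$$

The following claim is proved by induction on $t=0,\dots,h$. The letters $\beta_1,\dots,\beta_t$ are nonzero, and there are a node $y_t\in V_t$ and a sequence $\xi^t\in\mathbb U^t$ with
$$y_t=\Phi_t(\xi^t),\qquad\|\xi^t-\zeta_{\le t}\|\le(2t+1)\rho,\qquad\operatorname{cost}(y_t)\le\sum_{s\le t}\sup_B c_s.\tag{2}$$
The sequence $\xi^t$ need not be the tree path to $y_t$. The root satisfies the claim for $t=0$.

Assume the claim for $t-1$. Choose $u\in\mathbb U_\rho$ with $\|u-\zeta_t\|\le\rho$, and put $\eta=(\xi^{t-1},u)$. Then $\|\eta-\zeta_{\le t}\|\le(2t-1)\rho$, so $\eta\in B'_t$. The pair $(y_{t-1},u)$ is thus step $t$ of a plan in $B'$. It is collision-free and costs at most $\sup_B c_t$.

The algorithm propagates this pair and obtains $y=\Phi_t(\eta)$. No restart occurs, so $\beta_t\ne0$. By (1), $\eta\in P_W^{\beta_{\le t}}(y)$.

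Property (P) gives $y_t\in V_t$ with $\operatorname{cost}(y_t)\le\operatorname{cost}(y)$ and $D_{W,t}(y,y_t)<2\rho\le1$. By Definition 5, there is $\xi^t\in P_W^{\beta_{\le t}}(y_t)$ with $\|\xi^t-\eta\|<2\rho$. Hence $\|\xi^t-\zeta_{\le t}\|\le(2t+1)\rho$, and so $\xi^t\in B'_t$. Equation (1) now gives $\Phi_t(\xi^t)=y_t$, which proves (2).

Finally, $\xi^h\in B$, so $y_h\in\mathbb X_G$. The tree path to $y_h$ is a solution of cost at most $\bar c(B)$.

*Part 3.* Use the semialgebraic maps $\sigma_p$ from the proof of Corollary 9. In place of witnesses, keep the cheapest node whose image lies in each half-open grid cube of side $\rho$. Property (P) holds by Theorem 8, and (T2) bounds the number of occupied cubes by $O(\rho^{-d})$. Parts 1 and 2 therefore still apply.

After quantifier elimination, performed once for the family and the horizon, lines 2 and 9 each take a bounded number of operations. So does comparing a coordinate of $\sigma_p(y)$ with a given number. Binary search finds the grid cube of a node in $O(\log(1/\rho))$ operations, and a balanced search tree retrieves its occupant within the same bound. ∎

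No Lipschitz constant appears in the theorem. If stiffness is a parameter of the family, the same bound holds however large the stiffness becomes.

### 5.4 Lower Bounds

In this subsection a planner may be randomized, may know the family, and may propagate from arbitrary states. It must have propagated every step of the solution it returns.

**Theorem 12.** *Let $0<r\le1/6$ and $J=\lfloor1/(3r)\rfloor$. Consider planners that, whenever a robust cube of radius $r$ with at most $H$ steps exists, find a solution within $n$ propagations with probability at least $1/2$.*

1. *For all $d,l\ge1$, there is one piecewise-affine family on which $n\ge\frac12J^{d+l}$ for all such $r$ and all $H>d$.*
2. *For $d=1$ and each $l$ and $r$, there is a piecewise-affine family on which $n\ge\frac12J^{l(H-1)}$ for all $H$.*

**Proof:** In both cases $\mathbb X=[0,1]^d\cup\{x_G\}$, where $x_G$ is an isolated, absorbing goal state. The start is $0$ and there are no obstacles. The $J$ intervals $[3rj,3rj+2r]$, for $0\le j<J$, are disjoint subsets of $[0,1]$. Call their products *grid cubes*.

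*Part 1.* The parameter is a cube $Q\subset[0,1]^{d+l}$, given by its center and radius. If $(x,u)\in Q$, the next state is $x_G$. Otherwise, the simulator drops the first coordinate of $x$ and appends the first coordinate of $u$.

Take $Q$ to be a uniformly random grid cube. The first $d$ controls can load the state coordinates of $Q$, and the next control can supply its remaining coordinates. This gives a robust cube of radius $r$ with $d+1$ steps. Reaching $x_G$ earlier does no harm, since it is absorbing.

A solution requires a propagation inside $Q$. Until one occurs, the answers do not depend on $Q$, and each propagation tests at most one of the $J^{d+l}$ candidates. The success probability is therefore at most $n/J^{d+l}$.

*Part 2.* Let $M=J^l$, and number the grid cubes of $\mathbb U$ from $0$ to $M-1$. Let $i(u)$ be the number of the cube containing $u$, or $0$ if there is none. For $x\in[0,1]$, put $F_\theta(x,u)=x_G$ if $x=\theta$, and $F_\theta(x,u)=(x+i(u))/M$ otherwise.

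Take $\theta$ uniformly from $\{jM^{-(H-1)}:0\le j<M^{H-1}\}$. Its base-$M$ digits, followed by any last control, determine a robust cube of radius $r$ with $H$ steps. Each propagation tests at most one value of $\theta$, so the success probability is at most $n/M^{H-1}$. ∎

Part 1 shows that the exponent $d+l$ in Theorem 11 is optimal. Part 2 with $r=1/6$ shows that the constant in $O(r^{-(d+l)})$ must sometimes be exponential in $H$. Letting $r\to0$ in Part 2 shows that, without a bound on the complexity of the simulator, no planner does much better than enumeration.

### 5.5 `PLAN_SWEEP*` Analysis

**Theorem 13.** *Suppose the simulator belongs to one of the listed families. For every $H$, there is $C$ such that for every query and every $n\geq 1$, `PLAN_SWEEP*` satisfies*
$$Y_n\le c_{H,r_n},\qquad r_n=Cn^{-1/(d+l)}.$$
*It is therefore asymptotically optimal. With the semialgebraic list of Section 4.3, this holds for every semialgebraic simulator.*

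**Proof:** Let thread $k$ have a correct family and horizon $H$. It receives at least $\lfloor n2^{-k}\rfloor$ of the first $n$ propagations. By Part 1 of Theorem 11, it completes all sweeps down to radius $2^{-i}$ within $O(2^{i(d+l)})$ of its own propagations. For large $n$, it has thus completed a sweep with $\rho=O(n^{-1/(d+l)})$.

Part 2 of that theorem and the monotonicity of $c_{H,r}$ give the bound. Enlarging $C$ covers small $n$, because $c_{H,r}=\infty$ for $r>1/2$. Now let $n\to\infty$ and take the infimum over $H$. ∎

For tame queries, $c^*$ is the best value that random propagation can attain even without pruning.

**Proposition 14.** *Suppose the simulator and the query are tame.*

1. *The value $c^*$ is the infimum of those $\gamma$ for which, for some $h$, the $h$-step solutions of cost at most $\gamma$ have positive measure. A planner that builds each plan from distinct terms of an independent uniform sequence of controls almost surely never returns a cost below $c^*$.*
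2. *Suppose also that $c^*<\infty$, that step costs are at least some $c_{\min}>0$, and that all data are semialgebraic. Then `PLAN_SWEEP*` with the semialgebraic list has $Y_n\le c^*+O(n^{-\alpha/(d+l)})$ for some $\alpha>0$ that depends on the instance. If all data are piecewise affine, with finitely many polyhedral pieces, one can take $\alpha=1$.*

**Proof:** A robust cube $B$ has positive measure, and its plans cost at most $\bar c(B)$. Conversely, if the solutions of cost at most $\gamma$ have positive measure, they have an interior point at which every $c_t$ is continuous, by (T1). Small cubes around that point are robust, and their costs tend to a limit of at most $\gamma$. This proves the formula for $c^*$.

The solutions of cost below $c^*$ thus form null sets. A planner as in Part 1 chooses among countably many plans, each uniformly distributed, so it almost surely avoids them.

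For Part 2, let $H=\lceil(c^*+1)/c_{\min}\rceil$. Cubes with more steps cost more than $c^*+1$, so $c_{H,r}\to c^*$ as $r\to0$. For small $r$, the function $r\mapsto c_{H,r}-c^*$ is semialgebraic. It is therefore $O(r^\alpha)$ for some $\alpha>0$. For piecewise-affine data it is piecewise affine, by Fourier–Motzkin elimination, and hence $O(r)$. Apply Theorem 13. ∎

### 5.6 `RANK_SWEEP` Analysis

**Theorem 15.** *Let $F$ be tame and the query arbitrary, and suppose exact Jacobian ranks are available. For every robust cube $B\subset\mathbb U^h$, there are $\rho_0,\mu>0$ with the following property. For all $H\ge h$, $0<\rho\le\rho_0$ and $N\ge1$, `RANK_SWEEP` returns a solution of cost at most $\bar c(B)$ with probability at least $1-he^{-\mu N}$.*

*If $\mathbb X$ is bounded and $\rho\le1$, it stores at most $CH\rho^{-d}$ nodes, where $C$ depends only on $\mathbb X$. Whether or not $\mathbb X$ is bounded, running it with $H=N=1/\rho=1,2,\dots$ and keeping the best solution is asymptotically optimal.*

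The proof is in Appendix B. The idea is that the states reached with rank $k$ form a set of dimension $k$. Near a generic point, this set is a single manifold, whichever contact sequences produced it. A rollout of rank $k$ covers a whole neighborhood in that manifold, so any sufficiently close node with the same label is a valid substitute.

Thus $d+1$ labels suffice, however many contact modes the system has. In the first layer of the drawer example, the contact state has label $0$ and its cheaper neighbors have label $1$.

## 6 Discussion and Conclusion

Sparse, asymptotically optimal planning does not require continuity or accessibility of the dynamics. For any tame family and fixed horizon, $O(r^{-(d+l)})$ propagations match the robust optimum at resolution $r$. In the worst case, this exponent is optimal once $H>d$.

**Constants and Implementation:** `PLAN_SWEEP` establishes what is possible, but it is not a practical implementation. No explicit upper bound on its constant is given, and quantifier elimination is very expensive. `RANK_SWEEP` is a small change to an existing pruning rule, but its sufficient radius depends on the instance. Neither planner has been evaluated experimentally.

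**Scope of the Model:** The optimum is that of the simulator, and exact flows with unboundedly many impacts in one step need not be tame. As with `SST`, the returned solution is feasible but is not certified to be robust itself. The membership and rank tests use exact arithmetic. Finding conditions under which they can be replaced by numerical thresholds is a natural next step.

## Appendix A

This appendix proves Theorem 8. The map $\sigma$ records a bounded number of probe points together with their distances to $A_y$. The probes are placed where that distance is most sensitive to $y$.

**Proof:** Every construction below is tame in $p$, and every constant in the conclusion is independent of $p$. The subscript is therefore dropped.

*Reductions.* It suffices to prove the inequality up to a constant factor on each part of a tame partition of $Y$ into boundedly many parts. Indeed, one can rescale the maps, pad them with zeros, and append the number of the part as an extra coordinate. This coordinate handles points in different parts, since $\operatorname{haus}\le1$.

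Use induction on an upper bound $e$ for $\dim Y$. If $e=0$, partition $Y$ into its boundedly many points. If $e\ge1$, cell decomposition reduces the problem to an open set $Y\subset\mathbb R^e$, because the statement is invariant under tame bijections of $Y$. By induction, any tame subset of dimension below $e$ may be removed. Its closure is removed with it, so that $Y$ stays open.

*Step 1: The distance function.* For $z\in Z=(0,1)^m$, put $f(y,z)=\inf_{a\in A_y}\|z-a\|$. This function is tame, takes values in $[0,1]$, and is $1$-Lipschitz in $z$. Moreover,
$$\operatorname{haus}(A_y,A_{y'})=\sup_{z\in Z}|f(y,z)-f(y',z)|.\tag{3}$$
Let $\Omega$ be the open set of points of $Y\times Z$ near which $f$ is $C^1$. Its complement $E$ in $Y\times Z$ has dimension below $e+m$. The points $y$ whose section $E_y$ has dimension $m$ form a set of dimension below $e$. Remove them.

Now $\Omega_y$ is dense in $Z$ for every $y$. Since $f$ is continuous at the points of $\Omega$ and $1$-Lipschitz in $z$, it is continuous on all of $Y\times Z$.

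Suppose a map $z(\cdot)$ is differentiable at $y$ and $z(y)\in\Omega_y$. Put $\psi(y)=(z(y),f(y,z(y)))$. The chain rule and the Lipschitz bound in $z$ give
$$|\partial_yf(y,z(y))\,w|\le2\|D\psi(y)w\|\qquad\text{for all }w\in\mathbb R^e.\tag{4}$$

*Step 2: Bounded derivatives.* Let $S_y=\{\partial_yf(y,z):z\in\Omega_y\}$. The claim is that $S_y$ is bounded for all $y$ outside a set of dimension below $e$.

Otherwise, $S_y$ is unbounded throughout some cube $Q\subset Y$. Choose $z_\lambda(y)\in\Omega_y$, tamely in $\lambda>0$ and $y\in Q$, so that some coordinate of $\partial_yf(y,z_\lambda(y))$ has absolute value at least $\lambda$. Let $\psi_\lambda:Q\to[0,1]^{m+1}$ be the corresponding map. By (4),
$$\sum_{i,j}|\partial_j\psi_{\lambda,i}|\ge\lambda/2\quad\text{almost everywhere on }Q.$$

On each axis-parallel line, each $\psi_{\lambda,i}$ has a number of monotone pieces bounded independently of the line and of $\lambda$. Each piece contributes at most $1$ to the integral of the absolute derivative. By Fubini's theorem, the integral of the left side over $Q$ is bounded independently of $\lambda$. This is a contradiction for large $\lambda$. Remove the exceptional set.

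*Step 3: The probes.* Choose a basis of the span of $S_y$ from $S_y$ itself, with absolute determinant more than half the supremum over all such bases. This supremum is finite by Step 2. By Cramer's rule, every element of $S_y$ has coefficients in $[-2,2]$ in this basis.

Padding with arbitrary points if necessary, there are thus $z_1,\dots,z_e\in\Omega_y$ such that every element of $S_y$ is a combination of the $\partial_yf(y,z_i)$ with coefficients in $[-2,2]$. This is a first-order condition, so the $z_i(y)$ can be chosen tamely. After one more removal, they are $C^1$ on $Y$.

Let $\psi_i(y)=(z_i(y),f(y,z_i(y)))$ and $\tau(y)=\big(y_j/(1+|y_j|)\big)_{j\le e}$. Define
$$\sigma=(\tau,\psi_1,\dots,\psi_e).$$
This map is $C^1$ and its coordinates lie in $[-1,1]$. Because of $\tau$, it is a homeomorphism onto its image and its derivative is injective. By (4),
$$|\partial_yf(y,z)\,w|\le4e\,\|D\sigma(y)w\|\qquad\text{for all }y\in Y,\ z\in\Omega_y,\ w\in\mathbb R^e.\tag{5}$$

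*Step 4: A local estimate.* Fix $y_0\in Y$. Since $D\sigma(y_0)$ is injective, there is an open cube $Q\subset Y$ around $y_0$ on which
$$\|(D\sigma(y)-D\sigma(y_0))w\|\le\tfrac13\|D\sigma(y_0)w\|\qquad\text{for all }w.$$
For $y,y',y''\in Q$, it follows that
$$\|D\sigma(y'')(y'-y)\|\le\tfrac43\|D\sigma(y_0)(y'-y)\|\le2\|\sigma(y')-\sigma(y)\|.\tag{6}$$

For a dense set of $z$, the section $\{y:(y,z)\in E\}$ has dimension below $e$. Fix such a $z$. By Fubini's theorem, for almost every pair $y,y'\in Q$, the segment between them meets this section in a set of length zero. That set is tame, hence finite.

Along such a segment, $f(\cdot,z)$ is continuous, and it is $C^1$ except at finitely many points. Integrating (5) and using (6) gives
$$|f(y,z)-f(y',z)|\le8e\,\|\sigma(y)-\sigma(y')\|.$$
By continuity, this holds for all $y,y'\in Q$ and all $z\in Z$. By (3),
$$\operatorname{haus}(A_y,A_{y'})\le8e\,\|\sigma(y)-\sigma(y')\|\qquad\text{for }y,y'\in Q.\tag{7}$$

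*Step 5: The global estimate.* Apply (T3) to $\sigma(Y)$. If $\sigma(y)$ and $\sigma(y')$ lie in the same part, join them within it by an arc of length at most $M\|\sigma(y)-\sigma(y')\|$.

The sets $\sigma(Q)$ from Step 4 are open in $\sigma(Y)$ and cover the arc. By compactness, the arc can be subdivided so that consecutive points lie in a common $\sigma(Q)$. Summing (7) gives
$$\operatorname{haus}(A_y,A_{y'})\le8eM\,\|\sigma(y)-\sigma(y')\|.$$
The number of parts is bounded, so the first reduction completes the proof. ∎

## Appendix B

This appendix proves Theorem 15.

**Proof:** *Step 1: Generic plans.* Let $R_{t,k}$ be the set of interior points of $\mathbb U^t$ near which $\Phi_t$ is $C^1$ with constant rank $k$. These sets are open and tame. By (T1), their union over $k$ has a null complement in $\mathbb U^t$.

The controls of different layers are independent. Almost surely, therefore, every sequence formed from one sampled control per layer lies in some $R_{t,k}$. Assume this from now on, so that all labels are defined.

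Put $Y_{t,k}=\Phi_t(R_{t,k})$. A node of depth $t$ and label $k$ has its state in $Y_{t,k}$. All fibers of $R_{t,k}\to Y_{t,k}$ have dimension $tl-k$. A nonempty $Y_{t,k}$ thus has dimension $k$, and $k\le d$.

Decompose $Y_{t,k}$ into cells. Let $E_{t,k}$ be the union of the cells of dimension below $k$ and of the sets $\overline A\setminus A$ over all cells $A$. Then $\dim E_{t,k}<k$, and $M_{t,k}=Y_{t,k}\setminus E_{t,k}$ is a $k$-dimensional $C^1$ manifold that is open in $Y_{t,k}$. The preimage of $E_{t,k}$ in $R_{t,k}$ has dimension below $tl$.

It follows that there is an interior point $\zeta$ of $B$ such that, for every $1\le t\le h$ and some $k_t$,
$$\zeta_{\le t}\in R_{t,k_t}\qquad\text{and}\qquad y_t^*:=\Phi_t(\zeta_{\le t})\in M_t:=M_{t,k_t}.$$

*Step 2: Choice of radii.* Choose $s_h\ge\dots\ge s_0>0$ in this order, as follows. Let $O_t$ be the open cube of radius $s_t$ around $\zeta_{\le t}$. For $t\ge1$, take $s_t$ small enough that $O_t$ lies in $R_{t,k_t}$ and in the projection of $B$, and that $\Phi_t(O_t)\subset M_t$.

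Then $\Phi_t:O_t\to M_t$ is a submersion, hence an open map. So there is $\epsilon_t>0$ with
$$\{y\in Y_{t,k_t}:\|y-y_t^*\|<2\epsilon_t\}\subset\Phi_t(O_t).\tag{8}$$
Require in addition that $s_{t-1}$ be so small that
$$\|\eta-\zeta_{\le t}\|<s_{t-1}\quad\Longrightarrow\quad\|\Phi_t(\eta)-y_t^*\|<\epsilon_t.\tag{9}$$

Set $\rho_0=\frac12\min_t\epsilon_t$ and $\mu=(2s_0)^l$. With probability at least $1-he^{-\mu N}$, every layer $t\le h$ samples a control $u_t$ with $\|u_t-\zeta_t\|<s_0$. Assume this event.

*Step 3: Induction.* The claim is that $V_t$ contains a node with state in $\Phi_t(O_t)$, label $k_t$, and cost at most $\sum_{s\le t}\sup_Bc_s$. For $t=0$, take the root, with $k_0=0$, $M_0=\{x_0\}$ and $O_0$ consisting of the empty sequence.

Let $x=\Phi_{t-1}(\xi)$, with $\xi\in O_{t-1}$, be the node given for $t-1$. Let $\pi$ be the plan along its tree path. Since $(\xi,u_t)\in O_t$, the pair $(x,u_t)$ is collision-free and costs at most $\sup_Bc_t$. By (9), its child $y$ satisfies $\|y-y_t^*\|<\epsilon_t$.

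The label of this child is computed at $(\pi,u_t)$, and it must be shown to equal $k_t$. For $t=1$ this is immediate, since $\pi=\xi$. Let $t>1$.

Near $\pi$, the map $\Phi_{t-1}$ has rank $k_{t-1}$ and takes values in $Y_{t-1,k_{t-1}}$ close to $x$. These values lie in $M_{t-1}$, which is open in that set. Thus $\Phi_{t-1}$ is a submersion into $M_{t-1}$ near both $\pi$ and $\xi$.

Now $\Phi_t=F\circ(\Phi_{t-1}\times\mathrm{id})$. Composing with a local section of $\Phi_{t-1}$ through $\xi$ shows that the restriction of $F$ to $M_{t-1}\times\mathbb U$ is $C^1$ near $(x,u_t)$. Precomposition with a submersion preserves rank. So this restriction has constant rank $k_t$ near $(x,u_t)$, and $\Phi_t$ has constant rank $k_t$ near $(\pi,u_t)$.

By (P), some $y'\in V_t$ has label $k_t$, costs no more than $y$, and satisfies $\|y'-y\|<2\rho\le\epsilon_t$. Its state lies in $Y_{t,k_t}$ at distance less than $2\epsilon_t$ from $y_t^*$. By (8), it lies in $\Phi_t(O_t)$. This completes the induction. Since $O_h\subset B$, the node obtained for $t=h$ is a goal node of cost at most $\bar c(B)$.

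*Step 4: Size and convergence.* A layer has at most $d+1$ labels, and witnesses with the same label are at least $\rho$ apart. For bounded $\mathbb X$, (T2) gives the bound on the number of nodes.

Along the schedule $H=N=1/\rho\to\infty$, the probability that a sweep fails to match a fixed robust cube tends to zero. Almost surely, the best cost is therefore eventually at most $\bar c(B)$. If $c^*<\infty$, apply this to a sequence of robust cubes whose costs tend to $c^*$. If $c^*=\infty$, there is nothing to prove. ∎
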